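\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{A short proof of the functional central limit theorem for trend and
derivative estimation in repeated time series with subordinated
long-range dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Houwing-Duistermaat (2018) stated a functional central limit theorem
for kernel estimators of a trend and its derivatives, computed from irregularly
sampled curves with subordinated Gaussian long-memory errors.
We give a short proof, in which a Riemann sum bound and an elementary Sobolev
inequality replace their variance expansion and tightness arguments.
As printed, the theorem is false at the ends of the interval and for some
infinite Karhunen--Lo\`eve expansions. We show this by examples and prove the
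corrected theorem under a weaker condition on the bandwidth.
\end{abstract}

\section{Introduction}
A sample of functional data consists of $n$ independent curves
$X_i(t)=\mu(t)+\sum_l\xi_{il}\phi_l(t)$, $t\in[0,1]$, with a common trend $\mu$,
orthonormal functions $\phi_l$ and uncorrelated centred scores $\xi_{il}$ of
variance $\lambda_l$. Only finitely many noisy values of each curve are
recorded, so $\mu$ and its derivatives are estimated by smoothing.
Simultaneous inference then rests on a central limit theorem in the supremum norm.

For curves recorded at common time points, Degras (2011) proved such a theorem
for Gaussian errors whose covariance matrices have bounded eigenvalues.
Berger et al.\ (2023) and Berger and Holzmann (2025) consider independent errors.
The latter paper includes derivatives and proceeds by verifying the conditions
of Pollard's functional central limit theorem.
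These error models exclude long memory, which Beran and Liu (2014) treated for
Gaussian errors on an equidistant grid.

Liu and Houwing-Duistermaat (2018), called LH below, allow each subject its own
time points and allow the errors to be time-varying functions of a Gaussian
long-memory process. Their main result is their Theorem 2.
Its proof first finds the asymptotic variance of the noise term from a double
Riemann sum with a singular integrand. It then establishes tightness separately
for the curve term and for the noise term.
The proof is written for a single component with a Gaussian score, and the
general case is asserted.

The purpose of this paper is to give a simpler proof.
We show directly that the estimator is uniformly within $o_P(n^{-1/2})$ of the
corresponding derivative of the average of the unobserved curves.
For the noise, it is enough to bound two second moments by counting lags and to apply
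\begin{equation}\label{sob}
\sup_{[0,1]}f^2\le(1+b^{-1})\int_0^1f^2+b\int_0^1(f')^2\qquad(b>0).
\end{equation}
No asymptotic variance, finite-dimensional limit or tightness criterion is
needed for the estimator, and all components are handled at once.

The theorem cannot be proved exactly as printed, because it is false in two respects.
The estimator is inconsistent at $t=0$ and $t=1$, and smoothness of each $\phi_l$
does not control an infinite expansion.
We therefore correct the estimator within one bandwidth of the ends, and add a
condition on the expansion that holds automatically when the expansion is finite.
Counterexamples to the unamended statement are given.

The ingredients are not new.
Comparison with the average of the unobserved curves goes back at least to
Zhang and Chen (2007) and Cao et al.\ (2012).
Heinrichs and Schumann (2026, proof of Theorem 19) bound the effect of smoothing
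on that average by its modulus of continuity, as we do.
Integrating the kernel against a step function is the device of Gasser and
M\"uller (1979). Inequality (\ref{sob}) is classical, and Gallagher (1967) used a
version of it to shorten the proof of the large sieve.

Section 2 defines the model and the estimator, Section 3 states the results and
compares them with LH, and Section 4 concludes.
Proofs and counterexamples are in the Appendix.

\section{Definitions}
\subsection{The model}
Let $X=\mu+U$ be a random function on $[0,1]$ with mean $\mu$, continuous
covariance and Karhunen--Lo\`eve expansion $U=\sum_l\xi_l\phi_l$, where
$var(\xi_l)=\lambda_l$. Let $X_i=\mu+U_i$ be independent copies of $X$.
Subject $i$ is observed at integer times $1\le T_{i1}<\dots<T_{iN_i}$. Put
$$T=\max_iT_{iN_i},\quad N=\min_iN_i,\quad t_{ij}=T_{ij}/T,\quad t_{i0}=0,\quad
\Delta_{ij}=t_{ij}-t_{i,j-1}.$$
The data are
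\begin{equation}\label{model}
Y_{ij}=X_i(t_{ij})+\epsilon_i(j),\qquad \epsilon_i(j)=G(Z_i(T_{ij}),t_{ij}),
\end{equation}
with the following error structure.
\begin{itemize}
\item The $Z_i$ are independent of each other and of the curves. They are
stationary Gaussian processes with mean $0$, variance $1$ and autocovariance
$\gamma(u)\sim c_Zu^{2d-1}$ as $u\to\infty$, where $0<d<\frac12$.
\item $G(z,t)=\sum_{l\ge q}c_l(t)H_l(z)/l!$, where $H_l$ are the Hermite
polynomials and $q\ge1$, and $\sup_tE[G^2(Z_1(0),t)]<\infty$.
\end{itemize}

\begin{remark}
Two points are implicit in LH. They write one symbol $Z$ for all subjects, but
use independence when they add the variances over $i$. They also bound the error
variances by a single constant, their $C_1$.
\end{remark}

\subsection{The estimation}
For an integer $v\ge0$ and a bandwidth $b$, the Priestley--Chao estimator of LH is
\begin{equation}\label{est}
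\hat\mu^{(v)}(t)=\frac1n\sum_{i=1}^n\sum_{j=1}^{N_i}\Delta_{ij}w_t(t_{ij})Y_{ij},
\qquad w_t(x)=\frac{(-1)^v}{b^{v+1}}K^{(v)}\Big(\frac{x-t}b\Big).
\end{equation}
We keep the labels of LH and list only the assumptions that we use.
\begin{itemize}
\item (K1) $K\in C^{v+1}[-1,1]$.
\item (K2) $K=0$ outside $[-1,1]$ and $\int K=1$.
\item (K4) For some $k\ge v+2$, the moment $\int x^jK^{(v)}(x)dx$ equals
$(-1)^vv!$ for $j=v$, vanishes for all other $0\le j<k$, and equals $\theta$ for $j=k$.
\item (K5) $K^{(j)}(\pm1)=0$ for $0\le j<v$.
\end{itemize}
The boundary-corrected estimator $\tilde\mu^{(v)}$ equals $\hat\mu^{(v)}$ on $[b,1-b]$.
On $[0,b]$ it is the polynomial of degree less than $k-v$ that agrees with
$\hat\mu^{(v)}$ at $b,2b,\dots,(k-v)b$, and on $[1-b,1]$ it is defined symmetrically.
For $k=v+2$ this is linear extrapolation.

\section{Asymptotic results}
\subsection{Assumptions}
Write $\|f\|$ for the supremum of $|f|$ on $[0,1]$ and
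$\|f\|_{C^r}=\max_{j\le r}\|f^{(j)}\|$. With independent standard normal $\zeta_l$, let
$$W=\sum_l\sqrt{\lambda_l}\,\phi_l^{(v)}\zeta_l,\qquad
\sigma^2(h)=\sup_{|s-t|\le h}E(U(s)-U(t))^2 .$$
\begin{itemize}
\item (T2) $a:=(1-2d)q<1$.
\item (T4) All $\Delta_{ij}$ and all $1-t_{iN_i}$ are at most $1/\beta$, where $\beta=\beta_N$.
\item (M1), (M2) $\mu$ and the $\phi_l$ belong to $C^k[0,1]$.
\item (M3) At least one of the following holds.
\begin{itemize}
\item[(a)] The scores are jointly Gaussian and the series $W$ converges uniformly
almost surely. If $v=0$, also $\sigma^2(h)\log(1/h)\to0$ as $h\to0$.
\item[(b)] $\sum_l\lambda_l\int_0^1(\phi_l^{(v+1)})^2<\infty$.
\end{itemize}
\end{itemize}

\begin{remark}
The bound on the last gap in (T4) is used in LH when sums are replaced by
integrals over $[0,1]$. We do not need their (T1), their (T5) or $K\ge0$.

Condition (M3) is not in LH. Part (b) allows any distribution of the scores and
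holds for every finite expansion. For Gaussian scores and $v\ge1$, part (a) asks
only that the claimed limit exist in $C[0,1]$. For $v=0$ it adds a logarithmic
condition, satisfied for instance by Brownian motion. Example 2 shows that this
condition cannot be weakened to $\sigma^2(h)\log(1/h)=O(1)$. Example 3 shows that
Gaussianity cannot be dropped from (a).
\end{remark}

Throughout, $n\to\infty$, $N\to\infty$ and $b\to0$ in such a way that, as in LH,
\begin{equation}\label{c1}
b^{k+1}\beta\to\infty .
\end{equation}
Since $\beta\le T$, this implies $bT\to\infty$.

\subsection{Bias and variance of $\hat\mu^{(v)}$}
The following counterpart of Theorem 1 of LH is a by-product.
The proof of the limit theorem does not use it.

\begin{theorem}\label{th1}
Assume (\ref{model}), (\ref{c1}) and the conditions listed above, except (M3).
For $t\in(0,1)$,
$$E\hat\mu^{(v)}(t)-\mu^{(v)}(t)=\frac{(-1)^v\theta}{k!}\mu^{(k)}(t)b^{k-v}+o(b^{k-v}).$$
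If $\sum_l\lambda_l\|\phi_l\|_{C^k}^2<\infty$, then
$$n\,var(\hat\mu^{(v)}(t))=\sum_l\lambda_l\phi_l^{(v)}(t)^2
+O\big(b^{k-v}+b^{-2v}(bT)^{-a}+b^{-2v-1}\beta^{-1}\big).$$
\end{theorem}

\begin{remark}
LH omit the sign $(-1)^v$ and the term $b^{-2v-1}\beta^{-1}$.
The latter is the order of the diagonal part of the noise variance.
It is absorbed by the other terms if $v=0$ or $T=O(\beta)$, but not in general.
\end{remark}

\subsection{Weak convergence of $\hat\mu^{(v)}$}
Put
$$Z_{n,N}=\sqrt n(\hat\mu^{(v)}-\mu^{(v)}),\qquad S_n=n^{-1/2}\sum_{i=1}^nU_i .$$

\begin{theorem}\label{th2}
Assume (\ref{model}), (\ref{c1}) and the conditions listed above. Suppose that
\begin{equation}\label{c2}
nb^{2(k-v)}\to0\qquad\text{and}\qquad
\eta:=b^{-2v-3}\beta^{-2}(bT)^{2-a}\to0 .
\end{equation}
Then $S_n^{(v)}\Rightarrow W$ in $C[0,1]$, and
\begin{equation}\label{main}
\sup_{b\le t\le1-b}|Z_{n,N}(t)-S_n^{(v)}(t)|\to0\quad\text{in probability.}
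\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $Z_{n,N}\Rightarrow W$ in $C[\delta,1-\delta]$ for every $\delta\in(0,\frac12)$;
\item[(ii)] $\sqrt n(\tilde\mu^{(v)}-\mu^{(v)})\Rightarrow W$ in $C[0,1]$;
\item[(iii)] $Z_{n,N}\Rightarrow W$ in $C[0,1]$, provided that $\mu^{(j)}$ for $j<k$
and all $\phi_l^{(j)}$ for $j\le v$ vanish at $0$ and $1$.
\end{itemize}
\end{theorem}

If $K^{(v)}$ does not vanish at both $\pm1$, the estimator has jumps.
Convergence is then meant in the space of bounded functions with the supremum norm.

\begin{remark}
LH claim $Z_{n,N}\Rightarrow W$ in $C[0,1]$ with no boundary condition, which
Example 1 refutes. In place of $\eta\to0$ they assume
\begin{equation}\label{LH}
\liminf b^{2v+4}\beta^2(bT)^{-(2d+1)q}>C>0 .
\end{equation}
Since $2-a\le(2d+1)q$, this gives $\eta=O(b)$. Thus Theorem \ref{th2} covers all
their bandwidths. For $q\ge2$, condition (\ref{LH}) is never met, because
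$\beta\le T$ makes the expression in it at most $b^{2v+2}$.
Condition (\ref{c2}) can be met for every $q$. For equidistant points,
$\beta=T=N$, its second part reads $b^{2v+1}(Nb)^{a}\to\infty$.
\end{remark}

\section{Final Remarks}
The proof uses the errors only through their independence across subjects, their
zero mean and the covariance bound (\ref{cov}) below. Theorem \ref{th2} therefore
holds for any errors with these properties, whether or not they are subordinated
to a Gaussian process.

Likewise, (M3) serves only to give $E\|U\|_{C^v}^2<\infty$, the convergence
$S_n^{(v)}\Rightarrow W$ for the fully observed curves and, when $v=0$, the bound
on the term $R_3$ below. Any other condition with these consequences may replace
it. We do not claim that (M3) or $\eta\to0$ is necessary in every case.

\section{Appendix}
Constants $C$ do not depend on $n,N,b,i,t$ or $f$, and inequalities are meant for
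large $n$ and $N$. Write $\|f\|_b$ for the supremum of $|f|$ on $[b,1-b]$,
$\omega(f,h)$ for the modulus of continuity and $V(f)$ for the total variation. Put
$$L_if(t)=\sum_j\Delta_{ij}w_t(t_{ij})f(t_{ij}),\qquad Lf(t)=\int_0^1w_t(x)f(x)dx,$$
and $\rho=(b^{v+1}\beta)^{-1}$. By (\ref{c1}), $\rho=o(b^{k-v})$.

\medskip\noindent\textbf{Three elementary bounds.}
Let $\pi_i(x)$ be the first of the points $t_{i1},\dots,t_{iN_i},1$ that is at least $x$.
These points cut $[0,1]$ into cells of length at most $1/\beta$.
On each cell, $|g\circ\pi_i-g|$ is at most the variation of $g$ over that cell, so
\begin{equation}\label{riem}
\int_0^1|g\circ\pi_i-g|\le V(g)/\beta .
\end{equation}
Now $L_if(t)=\int_0^{t_{iN_i}}(w_tf)\circ\pi_i$ and $\|w_t\|+V(w_t)\le Cb^{-v-1}$.
This gives the first bound,
\begin{equation}\label{disc}
\|L_if-L(f\circ\pi_i)\|\le C\rho\|f\| .
\end{equation}

For $f\in C^k$ we also have $\|L(f\circ\pi_i-f)\|\le C\rho\|f'\|$.
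For $t\in[b,1-b]$, Taylor's formula and (K4) give
$$Lf(t)=\frac{(-1)^v}{b^v}\int_{-1}^1K^{(v)}(u)f(t+bu)du
=f^{(v)}(t)+\frac{(-1)^v\theta}{k!}f^{(k)}(t)b^{k-v}+o(b^{k-v}).$$
The last two terms together are at most $Cb^{k-v}\|f^{(k)}\|$ in absolute value.
Hence the second bound,
\begin{equation}\label{bias}
\|L_if-f^{(v)}\|_b\le Cb^{k-v}\|f\|_{C^k}.
\end{equation}

Finally, if $\zeta,\zeta'$ are jointly standard normal with correlation $r$, then
$E[H_l(\zeta)H_m(\zeta')]$ is $l!\,r^l$ for $l=m$ and zero otherwise.
The Cauchy--Schwarz inequality gives the third bound,
\begin{equation}\label{cov}
|cov(\epsilon_i(j),\epsilon_i(j'))|\le C|\gamma(T_{ij}-T_{ij'})|^q
\le C(1+|T_{ij}-T_{ij'}|)^{-a}.
\end{equation}
The noise part of $Z_{n,N}$ will be denoted by
$$R(t)=n^{-1/2}\sum_{i,j}\Delta_{ij}w_t(t_{ij})\epsilon_i(j).$$

\medskip\noindent\textbf{Proof of Theorem \ref{th1}.}
The bias follows from $E\hat\mu^{(v)}=n^{-1}\sum_iL_i\mu$ and the expansion of $Lf$.
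Next,
$$n\,var(\hat\mu^{(v)}(t))=n^{-1}\sum_{i,l}\lambda_l(L_i\phi_l(t))^2+ER(t)^2 .$$
By (\ref{bias}), the first term is $\sum_l\lambda_l\phi_l^{(v)}(t)^2+O(b^{k-v})$.
For the second, fix $i$ and $j$ with $|t_{ij}-t|\le b$. The function
$g(x)=(1+T|x-t_{ij}|)^{-a}1_{\{|x-t|\le b\}}$ has variation at most $2$ and
integral at most $Cb(bT)^{-a}$. By (\ref{riem}),
$\sum_{j'}\Delta_{ij'}g(t_{ij'})\le C(b(bT)^{-a}+\beta^{-1})$.
The $\Delta_{ij}$ with $|t_{ij}-t|\le b$ sum to at most $3b$, so (\ref{cov}) gives
$ER(t)^2\le Cb^{-2v-1}(b(bT)^{-a}+\beta^{-1})$.\eop

\medskip\noindent\textbf{Proof of Theorem \ref{th2}.}

\smallskip\noindent 1) \emph{The noise.}
Let $J$ be a set of $m$ consecutive integers and let $|u_{ij}|\le1$.
Since $a<1$, independence of the subjects and (\ref{cov}) give
\begin{equation}\label{block}
E\Big(n^{-1/2}\sum_{i,j:\,T_{ij}\in J}u_{ij}\Delta_{ij}\epsilon_i(j)\Big)^2
\le\frac C{\beta^2}\sum_{r,r'\in J}(1+|r-r'|)^{-a}\le\frac{Cm^{2-a}}{\beta^2}.
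\end{equation}
Suppose that $K^{(v)}(\pm1)=0$, so that $R$ is continuous and piecewise $C^1$.
(The other case is treated in step 5.) The sums $R(t)$ and $R'(t)$ involve only times $T_{ij}$
in a block of at most $3bT$ integers. Their weights satisfy $|w_t|\le Cb^{-v-1}$
and $|\partial_tw_t|\le Cb^{-v-2}$. Thus (\ref{block}) yields
$$ER(t)^2\le Cb\eta,\qquad ER'(t)^2\le C\eta/b .$$
Inequality (\ref{sob}) follows by integrating $f(t)^2\le f(s)^2+\int2|ff'|$ over $s$
and using $2|ff'|\le f^2/b+b(f')^2$. Applied to $R$, it gives
$$E\|R\|^2\le C\eta\to0 .$$

\smallskip\noindent 2) \emph{The unobserved curves.}
We claim that $E\|U\|_{C^v}^2<\infty$ and $S_n^{(v)}\Rightarrow W$.
Subtracting a Taylor polynomial, and using the equivalence of norms on
polynomials of bounded degree, one has
$$\|f\|_{C^v}\le C(\|f\|_{L^2}+\|f^{(v)}\|),\qquad \|f\|_{C^v}\le C\|f\|_H,$$
where $H$ is the Sobolev space with $\|f\|_H^2=\int f^2+\int(f^{(v+1)})^2$.

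Under (M3)(a), the first inequality shows that $\sum\xi_l\phi_l$ converges almost
surely in $C^v$. By Fernique's theorem, the norm of a Gaussian element of a
separable Banach space has all moments. Also, $S_n^{(v)}$ has exactly the law of $W$.

Under (M3)(b), the series converges in mean square in $H$, because the scores are
uncorrelated. Normalised sums of i.i.d.\ centred square-integrable elements of a
separable Hilbert space converge weakly to the Gaussian law with the same
covariance. Hence $S_n\Rightarrow\sum\sqrt{\lambda_l}\phi_l\zeta_l$ in $H$, and the
second inequality proves the claim. (For the two quoted facts see Ledoux and
Talagrand 1991, Chapters 3 and 10.)

In both cases we work with this smooth version of $U$. Weak convergence in
$C[0,1]$ implies that $\omega(S_n^{(v)},h_n)\to0$ in probability whenever $h_n\to0$.

\smallskip\noindent 3) \emph{Comparison.}
Let $D_n=n^{-1/2}\sum_i(U_i\circ\pi_i-U_i)$. Then
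$Z_{n,N}-S_n^{(v)}=R+R_1+R_2+R_3+R_4$, where
\begin{align*}
R_1&=n^{-1/2}\sum_i(L_i\mu-\mu^{(v)}),&R_3&=LD_n,\\
R_2&=n^{-1/2}\sum_i(L_iU_i-L(U_i\circ\pi_i)),&R_4&=LS_n-S_n^{(v)}.
\end{align*}
By (\ref{bias}) and (\ref{disc}),
$$\|R_1\|_b\le C\sqrt n\,b^{k-v}\to0,\qquad E\|R_2\|\le C\sqrt n\,\rho\,E\|U\|\to0 .$$
For $t\in[b,1-b]$, integration by parts and (K5) give
$LS_n(t)=\int K(u)S_n^{(v)}(t+bu)du$. Therefore
$$\|R_4\|_b\le C\omega(S_n^{(v)},b)\to0\quad\text{in probability.}$$
Each $D_n(x)$ is centred with variance at most $\sigma^2(1/\beta)$.
By H\"older's inequality,
$$E\|R_3\|\le Cb^{-v-1/p}\sup_x(E|D_n(x)|^p)^{1/p},$$
with $C$ independent of $p\ge2$. This tends to zero in each case:
\begin{itemize}
\item If $v\ge1$, then $\sigma(h)\le Ch$, and $p=2$ gives the bound $C\rho$.
\item If $v=0$ and (b) holds, then $\sigma^2(h)\le hE\|U\|_H^2$, and $p=2$ gives $C\sqrt\rho$.
\item If $v=0$ and (a) holds, then $D_n(x)$ is Gaussian, so
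$(E|D_n(x)|^p)^{1/p}\le\sqrt p\,\sigma(b)$. The choice $p=\log(1/b)$ gives
$C\sigma(b)\sqrt{\log(1/b)}$.
\end{itemize}
This proves (\ref{main}), and (i) follows by Slutsky's lemma.

\smallskip\noindent 4) \emph{The ends of the interval.}
Let $m=k-v$ and let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the nodes
$1,\dots,m$. They sum to $1$. For $t\in[0,b]$, interpolation of $\mu^{(v)}\in C^m$ at
$b,\dots,mb$ has error $O(b^m)$. Hence
$$\sqrt n(\tilde\mu^{(v)}-\mu^{(v)})(t)-S_n^{(v)}(t)
=\sum_{r=1}^m\ell_r(t/b)\big(Z_{n,N}(rb)-S_n^{(v)}(t)\big)+O(\sqrt n\,b^m).$$
This is at most $C\|Z_{n,N}-S_n^{(v)}\|_b+C\omega(S_n^{(v)},mb)+o(1)$ in absolute
value. The other end is symmetric, which proves (ii).

For (iii), extend $\mu$ and the $U_i$ by zero. Then $\mu^{(k-1)}$ is Lipschitz and
$U_i\in C^v(\mathbb R)$, so the bounds on $R_1$ and $R_4$ hold on all of $[0,1]$.
The other three bounds were proved there.

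\smallskip\noindent 5) \emph{Kernels with jumps.}
This step is needed only if the estimator is not an element of $C[0,1]$.
We replace (\ref{sob}) by the Rademacher--Menshov dyadic argument.
Let $\Sigma(J)$ be the normalised sum in (\ref{block}) with $u_{ij}=1$.
Summation by parts gives $\|R\|\le Cb^{-v-1}\max|\Sigma(J)|$, the maximum being over
blocks $J\subset\{1,\dots,T\}$ of length at most $3bT$.
Such a block is a disjoint union of dyadic blocks, at most two of each length $2^r$.
There are at most $T2^{-r}$ dyadic blocks of that length in $\{1,\dots,T\}$.
Bounding the largest square by the sum of the squares and using (\ref{block}),
$$E\|R\|\le Cb^{-v-1}\sum_{2^r\le3bT}\big(T2^{-r}\beta^{-2}2^{r(2-a)}\big)^{1/2}
\le C\sqrt\eta .$$
Steps 2--4 are unchanged.\eop

\medskip\noindent\textbf{Counterexamples.}
The examples satisfy all the hypotheses of LH, including (\ref{LH}).
In each, $G(z,t)=z$, $d=\frac14$ and $k=v+2$.
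For $v=0$ we take $K(x)=\frac34(1-x^2)$ on $[-1,1]$.

\smallskip\noindent\emph{Example 1 (the boundary).}
Let $v=0$, $\mu=\phi_1=1$ and $U=\xi_1\sim N(0,1)$. Use equidistant points, with
$b=1/n$ and $T=n^6$. By (\ref{disc}), $L_i1(0)=\frac12+O(\rho)$. Hence
$Z_{n,N}(0)=-\frac12\sqrt n+O_P(1)$, which does not converge in law.

\smallskip\noindent\emph{Example 2 (Gaussian curves).}
Let $v=0$ and $\mu=0$. Take Gaussian scores with $\lambda_l=2^{-l}$, and
$\phi_l(t)=\sqrt2\cos(\pi M_lt)$ with $M_l=4^{6\cdot2^l}$.
The series $W$ converges uniformly, since $\sum\sqrt{\lambda_l}<\infty$.
Splitting the following sum at $M_l=h^{-1/2}$ shows that
$$\sigma^2(h)\le C\sum_l2^{-l}\min(1,hM_l)^2=O(1/\log(1/h)).$$

Let $n=2^l$, $b=4^{-n}$ and $T=M_l=b^{-6}$. Starting at $\frac12$, place $2^n$
adjacent half-open windows of length $2b$, one for each $s\in\{-1,1\}^n$.
Their union $I$ has length $2^{1-n}$. Observe subject $i$ at all points $r/T$,
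except that in window $s$ only the points with $(-1)^r=s_i$ are kept.
All gaps lie between $1/T$ and $3/T$, and the conditions of LH hold with $\beta=T/3$.

At the centre $t_s$ of window $s$, (\ref{disc}) gives
$L_i\phi_l(t_s)=\sqrt2s_i(1+O(\rho))$.
The $l$th component contributes $A=n^{-1}\sum_i\zeta_iL_i\phi_l$ to $Z_{n,N}$, where
the $\zeta_i=\sqrt n\,\xi_{il}$ are independent standard normal.
Compare the windows with $s_i=\mathrm{sign}\,\zeta_i$ and with
$s_i=-\mathrm{sign}\,\zeta_i$. The oscillation of $A$ on $I$ is then at least
$$(2\sqrt2+o(1))\,n^{-1}\sum_i|\zeta_i|,$$
which tends in probability to $4/\sqrt\pi>2$.
Write $Z_{n,N}=B+A$. Since $A$ is symmetric and independent of $B$, the process
$B-A$ has the same law as $Z_{n,N}$. The oscillation of $A$ is at most the larger
of those of $B+A$ and $B-A$. So $Z_{n,N}$ oscillates by more than $2$ on $I$ with
probability at least $\frac12-o(1)$. As $I$ shrinks to a point, $Z_{n,N}$ is not
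tight even in $C[\frac14,\frac34]$.

\smallskip\noindent\emph{Example 3 (non-Gaussian curves).}
Let $v\ge1$ and $\mu=0$. Let $\psi_l$ be smooth functions with disjoint supports in
$[\frac14,\frac34]$ and $\|\psi_l^{(v)}\|=1$. Put $U=\pm M^{3/4}\psi_M$, where
$P(M=l)=cl^{-2}$ and the sign is fair and independent of $M$.
The $\phi_l$ are the normalised $\psi_l$, the covariance is continuous, and
$W=\sqrt c\sum_ll^{-1/4}\psi_l^{(v)}\zeta_l$ converges uniformly almost surely.

Among $n$ copies of $M$, some exceed $n^{5/6}$ with probability tending to one.
Two of these coincide with probability $O(n^2\sum_{l>n^{5/6}}l^{-4})=O(n^{-1/2})$.
Hence $\|S_n^{(v)}\|\ge n^{1/8}$ with probability tending to one.
For fixed $n$, the function $S_n$ is smooth. By (\ref{bias}) and the bound on $R$,
$\|Z_{n,N}-S_n^{(v)}\|_b\to0$ in probability as $b\to0$ along sufficiently fine
equidistant designs. Choosing $b=b_n$ small enough therefore gives an admissible
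sequence for which $\sup_{[1/4,3/4]}|Z_{n,N}|\to\infty$ in probability.

\begin{thebibliography}{11}
\bibitem{BL} Beran, J. and Liu, H. (2014).
On estimation of mean and covariance functions in repeated time series with
long-memory errors. {\it Lithuanian Mathematical Journal}, 54(1), 8--34.

\bibitem{BHH} Berger, M., Hermann, P. and Holzmann, H. (2023).
From dense to sparse design: Optimal rates under the supremum norm for estimating
the mean function in functional data analysis. arXiv:2306.04550.

\bibitem{BH} Berger, M. and Holzmann, H. (2025).
Smooth and rough paths in mean derivative estimation for functional data.
arXiv:2503.24066.

\bibitem{CYT} Cao, G., Yang, L. and Todem, D. (2012).
Simultaneous inference for the mean function based on dense functional data.
{\it Journal of Nonparametric Statistics}, 24(2), 359--377.

\bibitem{D} Degras, D. A. (2011).
Simultaneous confidence bands for nonparametric regression with functional data.
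{\it Statistica Sinica}, 21(4), 1735--1765.

\bibitem{G} Gallagher, P. X. (1967). The large sieve. {\it Mathematika}, 14, 14--20.

\bibitem{GM} Gasser, T. and M\"uller, H.-G. (1979).
Kernel estimation of regression functions. In {\it Smoothing Techniques for Curve
Estimation}, Lecture Notes in Mathematics 757, Springer, 23--68.

\bibitem{HS} Heinrichs, F. and Schumann, M. (2026).
Functional difference-in-differences. arXiv:2612.15145.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991).
{\it Probability in Banach Spaces}. Springer.

\bibitem{LHD} Liu, H. and Houwing-Duistermaat, J. (2018).
On trend and its derivatives estimation in repeated time series with subordinated
long-range dependent errors. arXiv:1803.05411.

\bibitem{ZC} Zhang, J.-T. and Chen, J. (2007).
Statistical inferences for functional data.
{\it The Annals of Statistics}, 35(3), 1052--1079.
\end{thebibliography}
\end{document}
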